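# A smooth nonvanishing correlation curve removes up to one dimension from nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The correlation curve of Doksum et al. (1994) is usually treated as a by-product of the mean and variance functions. We show that its own smoothness changes the rate at which the mean can be estimated. Suppose that $d$ covariates have a positive Lipschitz density on a cube and that the errors have bounded conditional fourth moments. Let the mean, the standard deviation and the correlation curve have Hölder smoothness $\alpha\ge2$, $\alpha-1$ and $s\ge\alpha-1$, with the last two functions bounded away from zero. Then the minimax uniform rate for the mean on an interior cube, and the optimal width of a simultaneous confidence band (SCB), is
$$(\log n/n)^{\alpha/(2\alpha+d_*)},\qquad d_*=\max\{d-1,\ d-1+\alpha-s,\ \alpha d/(s+1)\},$$
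except when $\alpha-1<s=d-1\le\alpha$, where it is $n^{-1/3}\log n$. This is polynomially faster than Stone's rate whenever $s>\alpha-1$. One estimator attains the rate for all $s$ in a bounded range. For one covariate and a finite-dimensional linear model for the ratio of slope to standard deviation, under slightly stronger conditions on the errors, we construct an efficient estimator of the whole mean function and an asymptotically exact SCB of width $n^{-1/2}$.

**Keywords** Confidence band · Correlation curve · Dimension reduction · Heteroscedasticity · Minimax rate · Semiparametric efficiency

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20 · 62C20

## 1 Introduction

In the linear model $Y=\beta_0+\beta^TX+\sigma_0\varepsilon$ with $\Sigma=\operatorname{cov}(X)$, the squared multiple correlation is $\beta^T\Sigma\beta/(\beta^T\Sigma\beta+\sigma_0^2)$. Consider instead $n$ independent observations from
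$$Y=\mu(X)+\sigma(X)\varepsilon,\qquad \mathsf E(\varepsilon|X)=0,\quad \mathsf E(\varepsilon^2|X)=1,\tag{1}$$
with $X\in Q=[0,1]^d$. Replacing the slope and the noise level by their local values gives
$$\rho^2(x)=\frac{\theta^2(x)}{1+\theta^2(x)},\qquad \theta(x)=F\{\nabla\mu(x),\sigma(x)\},\qquad F(p,\sigma)=\frac{(p^T\Sigma p)^{1/2}}{\sigma}.\tag{2}$$
For $d=1$, with the sign of $\mu'$ attached, $\rho$ is the correlation curve of Bjerve and Doksum (1993) and Doksum et al. (1994). We keep this name for all $d$.

Zhang and Yang (2018) constructed an SCB for $\rho$ when $d=1$, and proved that estimating $\sigma$ costs nothing asymptotically. The reason is a gap between two rates. For $\mu\in C^3$ and $\sigma\in C^2$, the standard deviation is estimable at about $n^{-2/5}$, but the slope only at about $n^{-2/7}$.

This gap suggests reading (2) in the other direction. The length of the gradient equals $\theta\sigma$. If the strength of association varies in a simple way, then the hard quantity is a simple multiple of the easy one, and the residuals should be informative about the mean. We ask how much a model for the correlation curve is worth for inference on $\mu$. Such a model puts no additional smoothness on $\mu$. Indeed, every $\mu$ with nonvanishing gradient has a constant correlation curve for a suitable $\sigma$.

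We answer the question with matching upper and lower bounds. If $\mu\in C^\alpha$, $\alpha\ge2$, $\sigma\in C^{\alpha-1}$, and neither $\nabla\mu$ nor $\sigma$ vanishes, then $\rho$ is automatically in $C^{\alpha-1}$, and the rate of Stone (1982) applies. Any further smoothness of $\rho$ lowers the effective dimension of the problem, by at most one. For $d=1$, a constant correlation curve makes the whole regression function root-$n$ estimable.

The closest earlier result is that of Hall and Yatchew (2007). They showed that noisy observations of partial derivatives allow local averages to be replaced by nonlocal ones, which lowers the dimension and gives root-$n$ rates for one covariate. We use their principle. Dai and Chien (2017) and Dai (2022) developed it for functional ANOVA models, and Doumèche et al. (2024) obtained faster rates from a known linear differential constraint. Averaging along an estimated curve also lowers the variance in the estimation of integral curves (Koltchinskii et al. 2007).

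In (1) no derivative is observed. The direction about which the residuals are informative depends on the unknown $\mu$, the relation is nonlinear, and it contains the unknown function $\theta$. The last feature produces fractional dimensions and a critical case. Our estimator handles it by averaging each frequency band along a gradient line for a different length of time.

Work on variance functions has mostly studied the effect of the mean on variance estimation (Fan and Yao 1998; Wang et al. 2008; Cai and Yang 2015). In the opposite direction, parametric mean–variance relations (Jobson and Fuller 1980; Carroll and Ruppert 1988) and adaptation to the conditional error law (Young et al. 2026) improve constants. The root-$n$ rate of Horowitz (1996) for an unknown transformation is related in spirit, but rests on a model for the whole conditional distribution. Our restriction involves only two conditional moments. We know of no earlier result in which the smoothness of the correlation curve improves the rate for the mean.

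Section 2 states the results, Sect. 3 constructs the estimators, Sect. 4 gives examples, and Sect. 5 concludes. Proofs are in the Appendix.

## 2 Main result

Write $\ell=\log n$, and $\|\cdot\|_{\mathcal J}$ for the supremum norm on a set $\mathcal J$. Fix $\iota\in(0,1/2)$ and let $\mathcal I=[\iota,1-\iota]^d$. The norm $\|\cdot\|_{C^a}$ is the largest of the supremum norms of the derivatives of order at most $j=\lceil a\rceil-1$ and the $(a-j)$-Hölder constants of those of order $j$. Thus $C^1$ here means Lipschitz. Let $\alpha\ge2$ and $s\ge\alpha-1$.

- **(A1)** $\|\mu\|_{C^\alpha}\le L$ and $|\nabla\mu|\ge1/L$ on $Q$.
- **(A2)** $\mathsf E(\varepsilon^4|X)\le L$.
- **(A3)** $X$ has a density $f$ with $\|f\|_{C^1}\le L$ and $f\ge1/L$ on $Q$. Also $\|\sigma\|_{C^{\alpha-1}}\le L$ and $\sigma\ge1/L$.
- **(A4)** $\|\theta\|_{C^s}\le L$.

Let $\mathcal P_s$ be the set of laws satisfying (1) and (A1)–(A4). Throughout, $L$ is fixed and sufficiently large. The design density, $\Sigma$ and the error law are unknown, and the error law may depend on $X$. Since $\theta$ is bounded, (A4) is equivalent to a Hölder condition of order $s$ on $\rho$. For $d=1$, (A1) says that the association has one sign everywhere, as in the local Engel's law examined by Zhang and Yang (2018).

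Define
$$d_*=\max\Big\{d-1,\ d-1+\alpha-s,\ \frac{\alpha d}{s+1}\Big\},\qquad 
\delta_n(s)=\begin{cases}n^{-1/3}\ell,&\alpha-1<s=d-1\le\alpha,\\ (\ell/n)^{\alpha/(2\alpha+d_*)},&\text{otherwise.}\end{cases}\tag{3}$$
We call the first case critical. One has $d_*=d$ for $s=\alpha-1$, and $d-1\le d_*<d$ for $s>\alpha-1$.

We first describe the weights on which the estimator rests. Fix $\bar s\ge s$. Let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\bar s\rceil+1$. Put $K_r=r^{-d}K(\cdot/r)$ and $\psi_r=K_r-K_{2r}$. For a target accuracy $\delta$ with
$$(\ell/n)^{\alpha/(2\alpha+d-1)}\le\delta\le(\ell/n)^{\alpha/(2\alpha+d)},\tag{4}$$
set
$$h=\delta^{1/\alpha},\qquad H=\delta^{1/(s+1)},\qquad \mathcal R=\{2^jh:\ j\ge0,\ 2^jh\le H\},$$
$$S=\sum_{r\in\mathcal R}r^{(s-d+1)/2},\qquad U=H^{-d}+h^{1-d}+\ell^2+S^2/\delta .$$
Given a vector field $V$, a point $x$ and a number $b>0$, let $\Gamma$ solve $\Gamma'=V(\Gamma)$, $\Gamma(0)=x$. Define
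$$\lambda_r=\min\{b,\ \delta S^{-1}r^{-(s+d-1)/2}\},\qquad w_r(y)=\int_0^{\lambda_r}\Big(1-\frac u{\lambda_r}\Big)\psi_r\{y-\Gamma(u)\}\,du,$$
$$w=\sum_{r\in\mathcal R}w_r,\qquad g=K_h(\cdot-x)-\operatorname{div}(wV).\tag{5}$$

**Proposition 1** *Let $C_0\ge1$ and $0<b\le1/(2C_0^3)$. Suppose that $1/C_0\le|V|\le C_0$ on $Q$, that $V$ has Lipschitz constant at most $C_0$, and that the closed ball of radius $C_0b+2H$ about $x$ lies in the interior of $Q$. Then $w$ and $g$ are supported in this ball. For all continuously differentiable $m$ and all $v\in C^s$,*
$$\int K_h(y-x)m(y)\,dy=\int gm-\int w\,V^T\nabla m,\qquad \Big|\int wv\Big|\le C\delta\|v\|_{C^s},\tag{6}$$
*and*
$$\int|w|\le Cb,\qquad \int|g|\le C\ell,\qquad \int(w^2+g^2)\le CU/b.\tag{7}$$
*The constant is uniform over $s\in[\alpha-1,\bar s]$ and $\delta$ in (4).*

Thus a kernel whose squared $L^2$ norm is of order $h^{-d}$ can be exchanged for weights whose squared norm is of order $U$. The price is a term involving a directional derivative. The residuals estimate that term up to $\int w\theta$, which is small by (6).

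**Theorem 1** *Let $d\ge1$, $\alpha\ge2$ and $s\ge\alpha-1$.*

*(i) There are an estimator $\hat\mu$ and a constant $C$ such that, for all large $n$,*
$$\inf_{P\in\mathcal P_s}\mathbb P\{\mu(x)\in\hat\mu(x)\pm C\delta_n(s),\ x\in\mathcal I\}\ge1-n^{-2}.$$

*(ii) For every $\eta>0$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\bar\mu}\sup_{P\in\mathcal P_s}\mathbb P\{\|\bar\mu-\mu\|_{\mathcal I}\ge c\,\delta_n(s)\}\ge1-\eta,$$
*where the infimum is over all estimators. This holds even for a uniform design and Gaussian errors. For $d\ge2$, the lower bound of order $(\ell/n)^{\alpha/(2\alpha+d-1)}$ holds even if $\rho$ is a known constant.*

Apply (ii) to the midpoint of any SCB with coverage at least $1-\tau$ over $\mathcal P_s$. Under some law in the class, its maximal half-width is at least $c\delta_n(s)$ with probability at least $1-\tau-\eta$. Hence the band in (i) has the optimal order of width.

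That band requires knowledge of $s$, but estimation does not.

**Theorem 2** *Fix $d,\alpha,L$ and $\bar s$. There is one estimator for which Theorem 1(i) holds for every $s\in[\alpha-1,\bar s]$, with $C$ depending on $s$. Under (A1)–(A3) alone, it attains Stone's rate $(\ell/n)^{\alpha/(2\alpha+d)}$.*

**Remark 1** Theorems 1 and 2 remain true if $F$ in (2) is replaced by any known smooth function on $(\mathbb R^d\setminus\{0\})\times(0,\infty)$ with $\nabla_pF\ne0$ everywhere and $\partial_\sigma F\not\equiv0$. The proofs are written to cover this case.

For $d=1$ the exponent in (3) is $(s+1)/(2s+3)$, which tends to $1/2$ as $s\to\infty$. To treat the limiting case, put
$$\zeta=\big(\sigma(X)\varepsilon,\ \sigma(X)(\varepsilon^2-1)/2\big)^T,\qquad \Omega(x)=\mathsf E(\zeta\zeta^T|X=x).$$

- **(A5)** $d=1$, (A1)–(A3) hold with $\alpha=2$ and strict inequalities, and $\vartheta=\mu'/\sigma$ belongs to a known finite-dimensional linear space $\mathcal Z$ of Lipschitz functions.
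- **(A6)** $\sup_x\mathsf E(|\varepsilon|^{4+\eta}|X=x)<\infty$ for some $\eta>0$, and $\Omega$ is continuous and positive definite on $[0,1]$.

An unknown constant correlation corresponds to $\mathcal Z=\{\text{constants}\}$. Let $W=f\Omega^{-1}$ and $\langle u,v\rangle=\int_0^1u^TWv$, and define
$$\mathcal T=\{(m,t)^T\in H^1[0,1]\times L^2[0,1]:\ m'-\vartheta t\in\sigma\mathcal Z\},$$
where $H^1$ is the Sobolev space. Lemma 4 gives explicitly the element $k_x\in\mathcal T$ for which
$$\langle k_x,(m,t)^T\rangle=m(x)\quad\text{for all }(m,t)^T\in\mathcal T.\tag{8}$$
Let $\mathbb G$ be the centered Gaussian process with covariance $\langle k_x,k_y\rangle$, and let $c_\tau$ be the $(1-\tau)$ quantile of $\|\mathbb G\|_{[0,1]}$, where $0<\tau<1$.

**Theorem 3** *Fix a law satisfying (A5)–(A6). The statistics $\hat\mu_{\rm E}$ and $\tilde c_\tau$ of Sect. 3 satisfy $n^{1/2}(\hat\mu_{\rm E}-\mu)\Rightarrow\mathbb G$ in the supremum norm on $[0,1]$, and*
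$$\lim_{n\to\infty}\mathbb P\{\mu(x)\in\hat\mu_{\rm E}(x)\pm n^{-1/2}\tilde c_\tau,\ x\in[0,1]\}=1-\tau.$$
*The estimator is semiparametrically efficient. In particular, if $\bar\mu$ is a regular estimator and $\bar\mu\pm cn^{-1/2}$ has limiting coverage at least $1-\tau$, then $c\ge c_\tau$.*

Regularity and efficiency are meant in the sense of van der Vaart (1998, Sect. 25.3), relative to the submodels of (A5) constructed in the proof.

## 3 Implementation

Two standard devices are used. Let $q$ be the least odd integer with $q\ge8(d+4)\ell$. The *median of means*, written $\operatorname{mom}$, is the median of the averages over $q$ equal blocks of a sample (Nemirovsky and Yudin 1983).

Next, let $\mathcal F$ be a bounded subset of $C^1$, and let $T$ be given on a regular grid of $(n+1)^d$ points in a cube $\mathcal J\subset Q$. The *projection* of $T$ on $\mathcal F$ is the first minimizer of the maximal distance to $T$ on the grid, over a fixed finite $n^{-1}$-net of $\mathcal F$ in the supremum norm.

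For given functions $\tilde\mu$ and $\tilde\sigma$, define the residual vector $\tilde\zeta$ by
$$\tilde\zeta_1=Y-\tilde\mu(X),\qquad \tilde\zeta_2=\{\tilde\zeta_1^2-\tilde\sigma^2(X)\}/\{2\tilde\sigma(X)\}.$$
Direct calculation gives
$$\mathsf E(\tilde\zeta_1|X)=\mu-\tilde\mu,\qquad \mathsf E(\tilde\zeta_2|X)=\sigma-\tilde\sigma+\frac{(\sigma-\tilde\sigma)^2+(\mu-\tilde\mu)^2}{2\tilde\sigma}.\tag{9}$$

**The estimator of Theorem 1.**

*Step 1.* From the first $\lfloor n/2\rfloor$ observations compute the pilots $\tilde f,\tilde\sigma,\tilde\Sigma$ of Lemma 2. Let $\tilde F$ be $F$ with $\tilde\Sigma$ in place of $\Sigma$. In the setting of Remark 1, take $\tilde F=F$.

*Step 2.* Let $k_n=\lceil\ell\rceil$. From the remaining data take disjoint subsamples of sizes $n_k=\lfloor n/(4k^2)\rfloor$, $k\le k_n$. Put $\mathcal I_k=[\iota/k,1-\iota/k]^d$. Let $\hat\mu_{k_n+1}$ be any function satisfying (A1).

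*Step 3.* For $k=k_n,\dots,1$, put $\tilde\mu=\hat\mu_{k+1}$ and
$$\tilde\theta=\tilde F(\nabla\tilde\mu,\tilde\sigma),\qquad V=\nabla_p\tilde F(\nabla\tilde\mu,\tilde\sigma),\qquad B=\partial_\sigma\tilde F(\nabla\tilde\mu,\tilde\sigma).$$
Since $\alpha\ge2$, both $\nabla\tilde\mu$ and $\tilde\sigma$ are Lipschitz. Hence $V$ satisfies the conditions of Proposition 1 with a nonrandom $C_0$. At each grid point $x$ of $\mathcal I_k$, form the weights (5) with $b=\iota/(4C_0^3k^2)$, and compute from the $k$th subsample
$$T(x)=\int K_h(y-x)\tilde\mu(y)\,dy+\int w\tilde\theta+\operatorname{mom}\left\{\frac{g(X)\tilde\zeta_1+w(X)B(X)\tilde\zeta_2}{\tilde f(X)}\right\}.\tag{10}$$
Let $\hat\mu_k$ be the projection of $T$ on the class defined by (A1).

The output $\hat\mu_1$ is denoted by $\hat\mu_{s,\delta}$. Theorem 1 uses $\delta=\delta_n(s)$.

**The estimator of Theorem 3.**

From $\lceil n/\ell\rceil$ observations compute the pilots $\tilde f,\tilde\sigma,\check\mu$ of Lemma 2. Let $\tilde\mu(x)=\tilde a+\int_0^x\tilde\vartheta\tilde\sigma$ be the best $L^2$ approximation to $\check\mu$ with $\tilde a\in\mathbb R$ and $\tilde\vartheta\in\mathcal Z$.

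From another $\lceil n/\ell\rceil$ observations, average $\tilde\zeta\tilde\zeta^T$ in each of $\lceil\ell\rceil$ equal bins. Interpolate linearly between the bin centers, and extend constantly to the endpoints, to obtain $\tilde\Omega$. Define $\tilde k_x$ and $\tilde c_\tau$ like $k_x$ and $c_\tau$, using $(\tilde f\tilde\Omega^{-1},\tilde\vartheta,\tilde\sigma)$. With the remaining $N$ observations, set
$$\hat\mu_{\rm E}(x)=\tilde\mu(x)+N^{-1}\sum_i\tilde k_x(X_i)^T\tilde\Omega^{-1}(X_i)\,\tilde\zeta(X_i,Y_i).\tag{11}$$
These quantities are well defined with probability tending to one. Otherwise they are set to zero.

## 4 Examples

Table 1 lists the exponents for $\alpha=3$, the smoothness assumed by Zhang and Yang (2018). The column $s=2$ gives Stone's exponents. For $d\ge2$, one has $d_*=d-1$ as soon as $s\ge\max\{\alpha,\ \alpha d/(d-1)-1\}$. A finite amount of extra smoothness therefore gives the same exponent as a known constant correlation.

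**Table 1** Minimax exponent for estimating $\mu\in C^3$

| $d$ | $s=2$ | $s=3$ | $s=5$ | constant $\rho$ |
|---|---|---|---|---|
| 1 | 3/7 | 4/9 | 6/13 | 1/2 |
| 2 | 3/8 | 2/5 | 3/7 | 3/7 |
| 3 | 1/3 | 4/11 | 3/8 | 3/8 |
| 5 | 3/11 | 3/10 | 3/10 | 3/10 |

Remark 1 also covers the variance model $\sigma^2=\sigma_0^2+\nabla\mu^T\Lambda\nabla\mu$ with known positive definite $\Lambda$, which is used as a first-order description of noisy inputs (McHutchon and Rasmussen 2011). Take $F(p,\sigma)=\sigma^2-p^T\Lambda p$. When this variance model holds exactly, together with (A1)–(A3), the minimax rate is (3), where $s$ is the smoothness of $\sigma_0^2(\cdot)$.

## 5 Conclusions

The gap in rates that makes the variance harmless for estimating the correlation curve also makes it useful for estimating the mean. Under (A1)–(A4) the gain is exactly $d-d_*$ dimensions, apart from a logarithmic factor in the critical case. For $s>\alpha-1$, (A4) is a substantive assumption: the rough parts of the slope and of the noise level must cancel in their ratio. Theorem 2 shows that an estimator can exploit this cancellation when it occurs and keep the classical rate when it does not.

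The results do not cover $\alpha<2$ or points where $\nabla\mu=0$, and only Theorem 3 reaches the boundary of $Q$. The estimators in Theorems 1 and 2 are designed to establish rates, and their computational and finite-sample properties have not been studied.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$. Except in the proof of Theorem 3, they do not depend on the law within the class considered. We take $n$ large throughout.

**Lemma 1** *(a) Suppose that each of $q$ independent estimators is within $a$ of a target with probability at least $3/4$. Then their median is within $a$ with probability at least $1-n^{-d-4}$. In particular, with this probability the median of means of $N\ge q$ independent copies of a variable with variance at most $v$ has error at most $C(v\ell/N)^{1/2}$.*

*(b) If $u\in\mathcal F$, the projection $\hat u$ of $T$ satisfies $\|\hat u-u\|_{\mathcal J}\le2\max_{\rm grid}|T-u|+C/n$.*

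*Proof* Hoeffding's inequality bounds the failure probability in (a) by $e^{-q/8}$, and Chebyshev's inequality handles each block mean. Part (b) follows from the triangle inequality and the Lipschitz bound. ∎

**Lemma 2** *Assume (A1)–(A3). From $N\in[n/\ell,n]$ observations one can construct $\check\mu$ satisfying (A1), $\tilde f$ and $\tilde\sigma$ satisfying the bounds in (A3), and $\tilde\Sigma$ with eigenvalues in $[c,C]$, such that with probability at least $1-Cn^{-4}$,*
$$\|\tilde f-f\|_Q\le C(\ell/N)^{\frac1{2+d}},\qquad \|\check\mu-\mu\|_Q+\|\tilde\sigma-\sigma\|_Q\le C(\ell/N)^{\frac{\alpha-1}{2\alpha-2+d}},\qquad |\tilde\Sigma-\Sigma|\le C(\ell/N)^{\frac12}.$$

*Proof* Let $a=\alpha-1$, and consider one block of size $N'=\lfloor N/q\rfloor$. Both $\mathsf E(Y|X)$ and $\mathsf E(Y^2|X)$ are bounded in $C^a$, and both responses have bounded conditional variance. Fit polynomials of degree $\lceil a\rceil-1$ by least squares on $Q\cap(x+[-u,u]^d)$, with $u=N'^{-1/(2a+d)}$.

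This window contains a cube of side $u$. Hence the rescaled Gram matrix has eigenvalues in $[c,C]$ with probability tending to one, uniformly in $x$. On that event the conditional bias is $O(u^a)$ and the conditional variance is $O\{(N'u^d)^{-1}\}$. The error is therefore at most $Cu^a$ with probability at least $3/4$.

For $f$, use the empirical frequency of the window divided by its volume, with $a=1$. Take medians over the blocks at each grid point, and estimate $\sigma$ by the square root of the positive part of the resulting variance. Then project and apply Lemma 1.

Finally, $\Sigma\succeq I/(12L)$. Let $\tilde\Sigma$ be the sample covariance, replaced by $I$ if it has an eigenvalue below $1/(24L)$, and apply Hoeffding's inequality. ∎

**Lemma 3** *Let $\delta=\delta_n(s)$. There is a smooth $m\ge0$ on $\mathbb R^d$, vanishing for $|y_d|\ge H$, with*
$$m(0)\ge c\delta,\qquad \|m\|_{C^\alpha}+\|\partial_1m\|_{C^s}\le C,\qquad \int_{|y|\le\sqrt d}m^2\le C\ell/n.$$
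*In the noncritical case with $d_*=d-1$, one can take $\partial_1m=0$.*

*Proof* Let $\chi\ge0$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. For $r\le1$ and $r\le\lambda\le\infty$, put $\Phi_{\lambda,r}(y)=\chi(y_1/\lambda)\prod_{j\ge2}\chi(y_j/r)$. Then
$$\|\Phi_{\lambda,r}\|_{C^\alpha}\le Cr^{-\alpha},\qquad \|\partial_1\Phi_{\lambda,r}\|_{C^s}\le C\lambda^{-1}r^{-s},\qquad \int_{|y|\le\sqrt d}\Phi_{\lambda,r}^2\le C(\lambda\wedge1)r^{d-1}.$$

In the noncritical case take $m=\delta\Phi_{\lambda,r}$, using the first applicable choice:

- $(\lambda,r)=(\infty,h)$ if $d_*=d-1$;
- $(\lambda,r)=(H,H)$ if $d_*=\alpha d/(s+1)$;
- $(\lambda,r)=(h^{\alpha-s},h)$ if $d_*=d-1+\alpha-s$.

When $d=1$, the second choice is the one used. In each case the norm bounds hold, and the integral is at most $C\delta^{2+d_*/\alpha}=C\ell/n$.

In the critical case put $a=n^{-1/3}$ and $\lambda(r)=ar^{-s}$. Let $r$ range over the powers of two in $[a^{1/\alpha},a^{1/(s+1)}]$. Their number is of exact order $\ell$, and $r\le\lambda(r)\le1$. Take $m=a\sum_r\Phi_{\lambda(r),r}$. Then $m(0)\ge ca\ell=c\delta$ and $\|m\|_{C^\alpha}\le Ca\sum_r r^{-\alpha}\le C$.

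The $r$th term of $\partial_1m$ vanishes, with all its derivatives, outside $\lambda(r)/2<|y_1|<\lambda(r)$. These sets are disjoint. Each term has uniformly bounded derivatives up to the integer order $s$, so $\|\partial_1m\|_{C^s}\le C$.

For $r\le r'$, the supports of the two corresponding terms of $m$ meet in volume at most $C\lambda(r')r^{d-1}=Ca(r/r')^s$. Hence $\int m^2\le C\ell a^3=C\ell/n$. ∎

**Lemma 4** *Let $W,\vartheta,\sigma$ be continuous on $[0,1]$, with $W$ positive definite and $\vartheta\sigma$ nowhere zero. Then (8) has a unique solution in $\mathcal T$, and*
$$k_x(y)=\sum_{j=1}^{2+\dim\mathcal Z}a_j(x)u_j(y)I_j(x,y),$$
*where $I_1=1\{y\le x\}$, $I_2=1\{y>x\}$, and $I_j=1$ for $j\ge3$. The functions $a_j$ and $u_j$ are continuous, and depend continuously on $(W,\vartheta,\sigma)$ in the supremum norm.*

*Proof* Write $[v]=(v,v'/\vartheta)^T$ and $\mathcal T_0=\{[v]:v\in H^1\}$, which is a closed subspace. Consider the linear differential system
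$$\pi=\frac{W_{12}}{\vartheta}\varphi+\frac{W_{22}}{\vartheta^2}\varphi',\qquad \pi'=W_{11}\varphi+\frac{W_{12}}\vartheta\varphi'.$$
Let $(\varphi_1,\pi_1)$ and $(\varphi_2,\pi_2)$ be its solutions equal to $(1,0)$ at $0$ and at $1$, respectively. These solutions and their derivatives depend continuously on the coefficients.

For every $v\in H^1$ we have $[\varphi_j]^TW[v]=(\pi_jv)'$. By the symmetry of $W$, $D=\pi_1\varphi_2-\pi_2\varphi_1$ is constant. For $\gamma_x(y)=\varphi_1(x\wedge y)\varphi_2(x\vee y)$, integration over $[0,x]$ and $[x,1]$ gives
$$\langle[\gamma_x],[v]\rangle=Dv(x).$$
Taking $x=1$ and $v=\gamma_1=\varphi_1$ shows that $D\ne0$. So $[\gamma_x]/D$ represents evaluation at $x$ on $\mathcal T_0$, and supplies the first two terms.

The space $\mathcal T$ is the direct sum of $\mathcal T_0$ and the space of vectors $e=(0,\sigma z/\vartheta)^T$, $z\in\mathcal Z$. The orthogonal projection of $e$ on $\mathcal T_0$ is $[v]$, where
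$$v(x)=D^{-1}\Big\{\varphi_2(x)\int_0^x[\varphi_1]^TWe+\varphi_1(x)\int_x^1[\varphi_2]^TWe\Big\}$$
is continuously differentiable. Apply Gram–Schmidt to the vectors $e-[v]$, with $z$ running through a fixed basis of $\mathcal Z$. This gives an orthonormal basis $u_3,u_4,\dots$ of $\mathcal T\ominus\mathcal T_0$ with the stated continuity. For $j\ge3$, take $a_j$ to be the first coordinate of $u_j$. ∎

**Proof of Proposition 1** The support statement follows from $|\Gamma(u)-x|\le C_0b$ for $u\le b$. The identity in (6) is integration by parts, since $wV$ is Lipschitz and compactly supported. The vanishing moments of $\psi_r$ give
$$\Big|\int wv\Big|\le C\|v\|_{C^s}\sum_r\lambda_rr^s\le C\|v\|_{C^s}\,\delta S^{-1}\sum_rr^{(s-d+1)/2}=C\delta\|v\|_{C^s}.$$

For fixed $u$, the coefficients $(1-u/\lambda_r)_+$ lie in $[0,1]$ and are nonincreasing in $r$. Summation by parts shows that $\sum_r(1-u/\lambda_r)_+(K_r-K_{2r})$ has $L^1$ norm at most $2\int|K|$. Integrating over $u\in[0,b]$ gives $\int|w|\le Cb$.

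Let $H_*=2\max\mathcal R\in(H,2H]$. Since $K_h=K_{H_*}+\sum_r\psi_r$, we have
$$g=K_{H_*}(\cdot-x)+\sum_rg_r,\qquad g_r=\psi_r(\cdot-x)-\operatorname{div}(w_rV).$$
The derivative of $\psi_r\{y-\Gamma(u)\}$ in $u$ is $-V\{\Gamma(u)\}^T\nabla\psi_r\{y-\Gamma(u)\}$. Integration by parts in $u$ therefore yields
$$\begin{aligned}g_r(y)={}&\frac1{\lambda_r}\int_0^{\lambda_r}\psi_r\{y-\Gamma(u)\}\,du-w_r(y)\operatorname{div}V(y)\\&-\int_0^{\lambda_r}\Big(1-\frac u{\lambda_r}\Big)[V(y)-V\{\Gamma(u)\}]^T\nabla\psi_r\{y-\Gamma(u)\}\,du.\end{aligned}$$
On the support of the last integrand, the difference of the two values of $V$ is $O(r)$. As $\lambda_r\le1$, it follows that $|g_r|+|w_r|\le CA_r$ almost everywhere, where
$$A_r(y)=\lambda_r^{-1}r^{-d}\int_0^{\lambda_r}1\{|y-\Gamma(u)|\le2r\}\,du.$$
Since $\int A_r\le C$ and $|\mathcal R|\le C\ell$, we obtain $\int|g|\le C\ell$.

For $u\le b$ we have $|V\{\Gamma(u)\}-V(x)|\le C_0^2b\le1/(2C_0)$. Hence $|\Gamma(u)-\Gamma(u')|\ge|u-u'|/(2C_0)$ on $[0,b]$. Let $r\le r'$. The balls of radii $2r$ and $2r'$ about $\Gamma(u)$ and $\Gamma(u')$ meet only if $|u-u'|\le Cr'$, and then in volume at most $Cr^d$. Thus
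$$\int A_rA_{r'}\le C\lambda_r^{-1}r'^{\,1-d}\le C\{b^{-1}+S\delta^{-1}r^{(s+d-1)/2}\}\,r'^{\,1-d}.$$
Sum over pairs $r\le r'$. The first term contributes at most $Ch^{1-d}/b$ if $d\ge2$, and at most $C\ell^2/b$ if $d=1$. In the second term the sum over $r$ is geometric, with ratio at most $2^{-1/2}$. Its contribution is at most $CS\delta^{-1}\sum_{r'}r'^{(s-d+1)/2}=CS^2/\delta$. Together with $\int K_{H_*}^2\le CH^{-d}$, this proves (7). ∎

**Proof of Theorem 1(i)** We first show that, uniformly over $s\in[\alpha-1,\bar s]$ and $\delta$ in (4),
$$\mathbb P\{\|\hat\mu_{s,\delta}-\mu\|_{\mathcal I}>CR\}\le n^{-3},\qquad R=R(s,\delta)=\delta+(\ell U/n)^{1/2}.\tag{12}$$
Work on the event of Lemma 2, and put $t=\sigma-\tilde\sigma$. Because $\alpha\ge2$,
$$\|t\|_Q^2+\|t\|_Q\|\tilde f-f\|_Q\le C(\ell/n)^{\alpha/(2\alpha-2+d)}\le C\delta,\qquad |\tilde\Sigma-\Sigma|\le C\delta.\tag{13}$$

Let $e_k=\|\hat\mu_k-\mu\|_{\mathcal I_k}\le2L$. Consider stage $k$, condition on all data used earlier, and put $m=\mu-\tilde\mu$. For large $n$ and all $k\le k_n$,
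$$C_0b+2H\le\iota/(2k^2)\le\iota/k-\iota/(k+1).$$
So Proposition 1 applies at every $x\in\mathcal I_k$, and the weights are supported in $\mathcal I_{k+1}$.

The gradient of $m$ is Lipschitz. A one-sided difference quotient with step $u\le(1-2\iota)/2$ therefore gives $|\partial_jm|\le2e_{k+1}/u+Cu$ on $\mathcal I_{k+1}$. Optimizing in $u$ shows that $|\nabla m|^2\le Ce_{k+1}$ there.

The function $\tilde F$ is smooth, with uniform bounds, near a fixed compact set containing the values of $(\nabla\mu,\sigma)$ and $(\nabla\tilde\mu,\tilde\sigma)$. Taylor's formula and (13) give, uniformly on $\mathcal I_{k+1}$,
$$\theta=\tilde\theta+V^T\nabla m+Bt+O(e_{k+1}+\delta).$$
Substitute this into (6), and use $|\int w\theta|\le C\delta$, $\int|w|\le Cb$, and the kernel bias bound $Ch^\alpha=C\delta$. The result is
$$\mu(x)=\int K_h(y-x)\tilde\mu(y)\,dy+\int w\tilde\theta+\int(gm+wBt)+O(\delta+be_{k+1}).\tag{14}$$

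By (7), (9) and (13), the variable in braces in (10) has mean
$$\int(gm+wBt)+O\big(\ell\|\tilde f-f\|_Q\,e_{k+1}+be_{k+1}^2+\delta\big).$$
The remainder is $O(be_{k+1}+\delta)$, because $b\ge c\ell^{-2}$ and $\|\tilde f-f\|_Q$ is polynomially small. By (A2) and (7), the variance of this variable is at most $CU/b$. Lemma 1(a) bounds the error of its median of means by $C\{\ell U/(bn_k)\}^{1/2}\le Ck^2R$.

Compare (10) with (14), and apply Lemma 1(b). Outside an event of probability at most $C\ell n^{-4}$, we obtain
$$e_k\le C_1(k^2R+k^{-2}e_{k+1}),\qquad 1\le k\le k_n.$$
Iteration gives
$$e_1\le R\sum_{k\ge1}\frac{C_1^kk^2}{\{(k-1)!\}^2}+\frac{2LC_1^{k_n}}{(k_n!)^2}\le CR,$$
since the last term decreases faster than every power of $n$. This proves (12).

It remains to check that $\ell U/n\le C\delta^2$ for $\delta=\delta_n(s)$, which satisfies (4). Summing the series $S$ gives
$$S^2/\delta\le\begin{cases}CH^{-d},&s>d-1,\\ Ch^{-(d-1+\alpha-s)},&s<d-1,\\ |\mathcal R|^2/\delta,&s=d-1.\end{cases}\tag{15}$$
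For $s\ne d-1$, it follows that $U\le C\delta^{-d_*/\alpha}$. The same bound holds if $s=d-1=\alpha-1$, since then $|\mathcal R|=1$ and $d_*=\alpha$. It also holds if $s=d-1>\alpha$, since then $d_*>\alpha$. This covers all noncritical cases, and in them $\delta^{2+d_*/\alpha}=\ell/n$. In the critical case $U\le C\ell^2/\delta$ and $\delta^3=\ell^3/n$. ∎

**Proof of Theorem 1(ii)** Let $X$ be uniform and let $\varepsilon$ be standard normal and independent of $X$. Fix $(p_0,\sigma_0)$ with $\partial_\sigma F(p_0,\sigma_0)\ne0$. Put $\theta_0=F(p_0,\sigma_0)$ and $V_0=\nabla_pF(p_0,\sigma_0)$. By the implicit function theorem there is a smooth $G$, defined near $0\in\mathbb R^d$, with $G(0)=\sigma_0$ and
$$F\{p_0+z,G(z)\}=\theta_0+V_0^Tz.$$
Differentiation at zero gives $\nabla G(0)=0$.

Choose orthonormal coordinates $y$ whose first axis points along $V_0$. Translate the function of Lemma 3 to centers in $\mathcal I$ spaced $3H$ apart along the last axis. This gives $M\ge c/H\ge n^{c'}$ functions $m_1,\dots,m_M$ with disjoint supports. Put $m_0=0$. For a small constant $\kappa>0$, let $P_j$ have mean and standard deviation
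$$\mu_j(x)=p_0^Tx+\kappa m_j(x),\qquad \sigma_j(x)=G\{\kappa\nabla m_j(x)\}.$$
Then $\theta_j=\theta_0+\kappa V_0^T\nabla m_j$. By Lemma 3,
$$\|\mu_j-\mu_0\|_{C^\alpha}+\|\sigma_j-\sigma_0\|_{C^{\alpha-1}}+\|\theta_j-\theta_0\|_{C^s}\le C\kappa,$$
so $P_j\in\mathcal P_s$ when $L$ is large and $\kappa$ is small.

Each $m_j$ is nonnegative on $\mathbb R^d$ and has bounded second derivatives. Hence
$$0\le m_j\{x-u\nabla m_j(x)\}\le m_j(x)-(u-Cu^2)|\nabla m_j(x)|^2,$$
and a small fixed $u$ gives $|\nabla m_j|^2\le Cm_j$. Since $\nabla G(0)=0$, it follows that $|\sigma_j-\sigma_0|\le C\kappa^2m_j$. The formula for the Kullback–Leibler divergence between normal laws now gives
$$\mathrm{KL}(P_j^n,P_0^n)\le Cn\int_Q\{(\mu_j-\mu_0)^2+(\sigma_j-\sigma_0)^2\}\le C\kappa^2\ell.$$

By Fano's inequality, every rule for choosing among $P_1^n,\dots,P_M^n$ has maximal error probability at least $1-(C\kappa^2\ell+\log2)/\log M$. This exceeds $1-\eta$ for small $\kappa$ and large $n$. The means are pairwise at least $c\kappa\delta_n(s)$ apart on $\mathcal I$, which proves the bound.

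If $d\ge2$, take $s$ so large that $d_*=d-1$ and the case is noncritical. Then $\theta_j\equiv\theta_0$ for all $j$, which proves the last assertion. ∎

**Proof of Theorem 2** We use a version of the method of Lepski (1990). Choose $L'$ so that (A1)–(A3) imply $\|\theta\|_{C^{\alpha-1}}\le L'$, and so that $\|\theta\|_{C^s}\le L$ implies $\|\theta\|_{C^{s'}}\le L'$ for $\alpha-1\le s'\le s\le\bar s$. Let $C$ be the constant in (12) when the bound in (A4) is $L'$.

Let $\mathcal S$ consist of those points among $d-1$ and $\alpha-1+j/\ell$, $j=0,1,\dots$, that lie in $[\alpha-1,\bar s]$. For each $s'\in\mathcal S$ form the band
$$\hat\mu_{s',\delta_n(s')}\pm CR\{s',\delta_n(s')\}.$$
Let $\hat s$ be the largest element of $\mathcal S$ for which the bands with $s'\le\hat s$ have a common point at every $x\in\mathcal I$. The estimator is the lower boundary of their intersection.

Let $s_n$ be the largest element of $\mathcal S$ not exceeding the true $s$. By (12), with probability at least $1-n^{-2}$ all bands with $s'\le s_n$ contain $\mu$. Then $\hat s\ge s_n$, and the error is at most $2CR\{s_n,\delta_n(s_n)\}$.

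If $s\in\{\alpha-1,d-1\}$, then $s_n=s$. Otherwise $|s_n-s|\le1/\ell$, and the constants in (15) are uniform near $s$. Moreover $\delta_n(s_n)\le C\delta_n(s)$, because the exponent in (3) is Lipschitz in $s$. In both cases the error is $O\{\delta_n(s)\}$. Under (A1)–(A3) alone, the same argument applies with $s_n=\alpha-1$. ∎

**Proof of Theorem 3** *Pilots.* Put $r_n=(\ell^2/n)^{1/3}$. By Lemma 2, $\tilde f,\tilde\sigma,\check\mu$ have uniform errors $O_p(r_n)$. As $z$ runs through a basis of $\mathcal Z$, the functions $\int_0^xz\sigma$ and the constant function are linearly independent, and their span contains $\mu$. Stability of finite-dimensional least squares shows that $\tilde\mu$ and $\tilde\vartheta$ also have uniform errors $O_p(r_n)$.

It follows that $|\tilde\zeta-\zeta|\le O_p(r_n)(1+\varepsilon^2)$. By (A6), $\zeta\zeta^T$ and $\varepsilon^4$ have bounded conditional moments of some order greater than one. By the von Bahr–Esseen inequality, each bin average deviates from its conditional mean by any fixed amount with polynomially small probability. There are $O(\ell)$ bins and $\Omega$ is continuous, so $\tilde\Omega\to\Omega$ uniformly in probability. Hence the functions $\tilde a_j,\tilde u_j$ of Lemma 4 converge uniformly in probability to $a_j,u_j$.

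*Expansion.* Condition on both pilot samples. Let $\tilde\phi_x$ be the summand in (11), and put $\phi_x=k_x(X)^T\Omega^{-1}(X)\zeta$. With $m=\mu-\tilde\mu$ and $t=(\vartheta/\tilde\vartheta)(\sigma-\tilde\sigma)$,
$$m'-\tilde\vartheta t=(\vartheta-\tilde\vartheta)\tilde\sigma\in\tilde\sigma\mathcal Z.$$
So $(m,t)^T$ lies in the estimated version of $\mathcal T$. By (9) and the estimated version of (8), uniformly in $x$,
$$\mathsf E\tilde\phi_x=\int\tilde k_x^T\tilde\Omega^{-1}(m,t)^T\tilde f+O_p(r_n^2)=m(x)+o_p(n^{-1/2}).$$
Thus $N^{1/2}\{\hat\mu_{\rm E}(x)-\mu(x)\}=\nu_N(\tilde\phi_x)+o_p(1)$ uniformly, where $\nu_N$ is the centered and normalized empirical process of the last $N$ observations.

By Lemma 4, $\tilde\phi_x=\sum_j\tilde a_j(x)I_j(x,X)\tilde\xi_j$, where $\tilde\xi_j=\tilde u_j(X)^T\tilde\Omega^{-1}(X)\tilde\zeta$. These marks converge in $L^2(P)$, in probability, to the corresponding marks of $\phi_x$. For any square integrable $\xi$, symmetrization followed by Doob's inequality for the observations ordered by $X$ gives
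$$\mathsf E\sup_x|\nu_N(1\{X\le x\}\xi)|\le4(\mathsf E\xi^2)^{1/2}.$$
Hence $\sup_x|\nu_N(\tilde\phi_x-\phi_x)|=o_p(1)$. Each class $\{1\{X\le x\}\xi:x\in[0,1]\}$ has $L^2$ bracketing numbers $O(u^{-2})$ at radius $u$, and so is Donsker. Since $\mathsf E\phi_x\phi_y=\langle k_x,k_y\rangle$ and $N/n\to1$, the weak convergence follows.

*Coverage.* Represent $\mathbb G(x)=\int k_x^TW^{1/2}\,d\mathbb B$, where $\mathbb B$ is a two-dimensional Brownian motion independent of the data. Represent the estimated process with the same $\mathbb B$. By Lemma 4 and Doob's inequality, the two processes have continuous paths and differ uniformly by $o_p(1)$. The norm of a nonzero centered Gaussian element of $C[0,1]$ has a continuous distribution function that is strictly increasing on $[0,\infty)$. Therefore $\tilde c_\tau\to c_\tau$ in probability, and the coverage statement follows.

*Efficiency.* Let $m$ be smooth, let $z\in\mathcal Z$, and put $t=(m'-\sigma z)/\vartheta$. Let $\omega(X,Y)$ be any bounded function with $\mathsf E(\omega|X)=0$ and $\mathsf E(\zeta\omega|X)=(m,t)^T$. As $m$ and $z$ vary, these functions $\omega$ form a linear space. We show that each is the score of a submodel.

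Let $\zeta^M$ be $\zeta1\{|\varepsilon|\le M\}$ minus its conditional mean, and put $\Omega_M=\mathsf E\{\zeta(\zeta^M)^T|X\}$. By (A6), $\Omega_M\to\Omega$ uniformly, so we may fix $M$ with $\Omega_M^{-1}$ bounded. For small $|u|$ put
$$\mu_u=\mu+um,\qquad \sigma_u=\mu_u'/(\vartheta+uz)=\sigma+ut+O(u^2),$$
$$v_u=\Omega_M^{-1}\Big(0,\ \frac{u^2m^2+\sigma_u^2-\sigma^2}{2\sigma}-ut\Big)^T=O(u^2).$$
The law with density $1+u\omega+v_u(X)^T\zeta^M$ relative to $P$ has design density $f$, mean $\mu_u$ and standard deviation $\sigma_u$. It satisfies (A5) for small $|u|$, and its score at zero is $\omega$. By (8),
$$\mathsf E(\phi_x\omega)=\langle k_x,(m,t)^T\rangle=m(x)=\frac{d}{du}\mu_u(x).$$

The scores include $(\zeta^M)^T\Omega_M^{-1}(m,t)^T$ for all large $M$. Smooth functions are dense in $H^1$, so the $L^2(P)$ closure of the scores contains $\zeta^T\Omega^{-1}v$ for every $v\in\mathcal T$. In particular it contains $\phi_x$. Thus $\phi_x$ is the efficient influence function of $\mu(x)$, and $\hat\mu_{\rm E}$ is efficient.

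By the convolution theorem (van der Vaart 1998, Theorem 25.20), the limit law of any regular estimator at points $x_1,\dots,x_J$ is that of $\{\mathbb G(x_j)\}_{j\le J}$ plus an independent vector. By Anderson's lemma, the limiting coverage of $\bar\mu\pm cn^{-1/2}$ is at most $\mathbb P\{\max_j|\mathbb G(x_j)|\le c\}$. Letting the points become dense in $[0,1]$ gives $c\ge c_\tau$. ∎
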